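# The Minimax Price of Restarting on the Loss in Online Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

An online calibration filter is often paired with a monitor that restarts it when its predictive loss rises. The two interfere, because a filter that follows drift also absorbs the changes that the monitor should detect. We determine the cost of this interference. For a response with total variation $V$ and $n$ Gaussian measurements, we find the minimax tracking risk over all stable linear filters whose restarts, gains and memory are arbitrary functions of their own past losses. The result is sharp up to logarithms for every kernel spectrum and for batches of at least polylogarithmic size. For smooth kernels the risk is $(V/n)^{4/7}$. This lies strictly between the rate $(V/n)^{1/2}$ without data-driven control and the unrestricted rate $(V/n)^{2/3}$. For Sobolev smoothness $s$ in dimension $d$, the exponent is $(4s-d)/(7s-d)$ when $s>d$, and restarts bring no polynomial gain when $s\le d$. One Gaussian-process Kalman filter, suitably tuned, attains all three rates: with no monitor, with a CUSUM of the loss, and with a moving average of signed residuals. The exponent $4/7$ also holds for restart control and for gain control at every fixed batch size.

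## 1 Introduction

A digital twin stays useful only if its parameters and its model discrepancy follow the physical system. That system may drift, jump, or do both. Recursive filters handle drift by forgetting old data slowly. To handle jumps, they are combined with a rule that discards old data at once.

Xu and Park [1] develop this architecture in Bayesian Recursive Projected Calibration (BRPC). Their recommended variant, C-BRPC, keeps one filter and applies a CUSUM rule to its prequential log loss. They identify a tension in the design: a rigid discrepancy model raises false alarms, and a flexible one can hide real changes. Their analysis treats the two components separately. The tracking bound does not involve restarts, and the detection bound assumes that a change produces a lasting shift in the loss.

This leaves open how well the combined system can track. The tension might disappear with a better kernel, a better detector, or a rule that adjusts the forgetting rate continuously. We show that it survives all of these, and we compute its cost.

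**Contributions.**
**(i) The minimax rate of loss-driven control.** We prove matching upper and lower bounds for filters controlled by their own loss. The lower bound allows any measurable controller, with unlimited memory and computation.
**(ii) A threshold for the value of restarts.** On Sobolev classes, restarts improve the worst-case rate exactly when $s>d$. Whenever they do, loss monitoring obtains only part of the improvement.
**(iii) Restart rules with end-to-end guarantees.** A CUSUM of the loss is optimal among loss-driven rules. Monitoring signed residuals gives the unrestricted optimum, still with a single filter. Neither guarantee assumes that changes are large, separated or persistent.

## 2 Related Work

**Calibration.** Kennedy and O'Hagan [2] introduced calibration with a Gaussian-process discrepancy. Tuo and Wu [3] identified the parameter by $L_2$ projection, and BRPC [1] carries this target to data streams. The interaction between discrepancy learning and restart evidence described in [1] is the starting point of this paper.

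**Tracking under a variation budget.** Linear estimators are suboptimal for functions of bounded variation [4]. For scalar forecasting, Baby and Wang [5] show that linear rules incur cumulative error of order $T^{1/2}$, while a wavelet restart rule attains $T^{1/3}$ up to logarithms. Recent work treats dimension dependence [6], kernel regression [7] and multiple change points [8]. Our linear and unrestricted rates extend the scalar ones by familiar arguments, and our use of independent time windows follows [9]. To our knowledge, the intermediate class and its rate have not been studied.

**Monitoring an adaptive model.** It is well known that filtering or feedback turns a persistent change into a transient residual pattern [10, 11]. Hinder et al. [12] show that drift need not change a model's loss. Closest to our question, Minato et al. [13] study adaptive classifiers that erase their error signal before a monitor responds. They bound the detection probability of a CUSUM for a transient of given height and length. Zhang, Bui and Apley [14] advocate monitoring likelihood gradients instead of errors for a fixed fitted model, and our signed monitor uses their idea. These works concern detection. We optimize the filter and the controller jointly and bound the resulting tracking risk.

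**Adaptive gains.** Variable forgetting factors [15], variable step sizes [16] and AdaGrad [17] set gains from squared errors. For mean tracking, they fall under Theorem 2.

## 3 Problem Setup

At times $t=1,\dots,T$ we observe a batch on a fixed design $X$ of $K$ points:
$$
Y_t=\zeta_t+\epsilon_t\in\mathbb R^K,\qquad \zeta_t=y_s(X,\theta_t)+\delta_t,\qquad \epsilon_t\overset{\text{iid}}{\sim}\mathcal N(0,I).
$$
Here $y_s$ is the simulator, $\theta_t$ is the projected parameter and $\delta_t$ is the discrepancy. We write $|f|$ for the Euclidean norm and $\|f\|=|f|/\sqrt K$ for the empirical $L_2$ norm.

Fix a basis $\phi_1,\dots,\phi_K$ that is orthonormal for $\|\cdot\|$, and numbers $1=B_1\ge\dots\ge B_K>0$. Let $\zeta_{t,k}$ be the coordinates of $\zeta_t$. A path is *admissible* if
$$
\max_t\sum_k\frac{\zeta_{t,k}^2}{B_k^2}\le1,\qquad \sum_{t=2}^T\|\zeta_t-\zeta_{t-1}\|\le V. \tag{1}
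$$
When $(B_k^2,\phi_k)$ are the eigenpairs of a kernel Gram matrix divided by $K$, the first condition describes the unit ball of the reproducing kernel Hilbert space on $X$. The second allows any mixture of drift and jumps. We assume $2\le V\le T$ and set
$$
n=KT,\qquad v=V/n.
$$

A forecaster computes $\hat\zeta_t$ from $Y_1,\dots,Y_{t-1}$ and an independent random seed. Its residual is $e_t=Y_t-\hat\zeta_t$, its error is $b_t=\zeta_t-\hat\zeta_t$, and its risk is
$$
\sup_{\text{admissible paths}}\ \frac1T\sum_{t=1}^T\mathbb E\|b_t\|^2 .
$$

For a linear simulator with orthonormal features, projecting the forecast gives $\|b_t\|^2=|\hat\theta_t-\theta_t|^2+\|\hat\delta_t-\delta_t\|^2$. The risk is then also the joint calibration error.

## 4 Minimax Tracking under Loss-Driven Control

### 4.1 Loss-driven filters

A *loss-driven filter* produces forecasts and scalar scores
$$
\hat\zeta_t=a_t+\sum_{j<t}W_{t,j}Y_j,\qquad S_t=e_t^\top H_te_t. \tag{2}
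$$
The vector $a_t$ and the matrices $W_{t,j}$ and $H_t$ are arbitrary measurable functions of the seed and $S_1,\dots,S_{t-1}$, subject to the following conditions.

**Assumption 1 (Stability and nondegenerate scoring).** For a given $\Lambda\ge\log_2(2T)$ and every history,

- (A1) $\sum_{j<t}\|W_{t,j}\|_{\rm op}\le\Lambda$;
- (A2) $0\preceq H_t\preceq I$ and $\operatorname{tr}H_t\ge K/\Lambda$.

Condition (A1) is bounded-input, bounded-output stability. Condition (A2) holds for the squared error. It also holds for the Gaussian log loss when the average predictive variance is at most $\Lambda$ times the modeled noise variance.

The controller may restart the filter fully or partly, change a window length, inflate a covariance, or switch among filters. It may also restore data that it discarded earlier. A *linear filter* is a forecaster of the form (2) whose coefficients depend only on the seed. We do not impose Assumption 1 on linear filters.

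**Proposition 1 (C-BRPC is loss-driven).** Consider C-BRPC with a linear simulator, an isotropic Gaussian prior and random walk for $\theta$, and exact Gaussian filtering in place of particles. Let it use the shared discrepancy on the support $X$ and isotropic modeled noise. Fix the hyperparameters, and let the kernel and features be bounded. Then, under any rule for restarting from its prequential losses, it is loss-driven with $\Lambda=O(\log^2T)$.

The proof is in Appendix A.

### 4.2 Minimax rates

Let $\mathcal R_{\rm lin}$, $\mathcal R_{\rm loss}$ and $\mathcal R_{\rm all}$ be the infimal risks over linear filters, loss-driven filters and all forecasters. With maxima over $1\le D\le K$, define
$$
\begin{aligned}
\Psi_{\rm all}&=\frac VT\ \vee\ \max_D\min\big\{B_D^2,\ (Dv)^{2/3}\big\},\\
\Psi_{\rm loss}&=\Psi_{\rm all}\ \vee\ \max_D\min\big\{B_D^2,\ (DvB_D)^{1/2},\ D^{3/7}v^{4/7}\big\},\\
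\Psi_{\rm lin}&=\frac VT\ \vee\ \max_D\min\big\{B_D^2,\ (DvB_D)^{1/2}\big\}.
\end{aligned}
$$
Put $L=\Lambda\log(en)$. We write $x\lesssim y$ if $x\le L^Cy$ for an absolute constant $C$, and $x\approx y$ if both $x\lesssim y$ and $y\lesssim x$.

**Theorem 1 (Minimax rates of the three architectures).** For every spectrum and batch size,
$$
\mathcal R_{\rm lin}\approx\Psi_{\rm lin},\qquad \mathcal R_{\rm all}\approx\Psi_{\rm all},\qquad \mathcal R_{\rm loss}\lesssim\Psi_{\rm loss}.
$$
Moreover, there is an absolute constant $C_0$ such that $K\ge L^{C_0}$ implies
$$
\mathcal R_{\rm loss}\approx\Psi_{\rm loss}.
$$

*Interpretation.* The term $V/T$ is the cost of forecasting one batch ahead. To see where $4/7$ comes from, consider one coordinate and a filter that remembers $N$ measurements, so that its variance is $1/N$. A jump of size $\Delta$ shifts the residual by $\Delta$ but raises the loss by only $\Delta^2$. The loss therefore reveals it after about $\Delta^{-4}$ measurements, and a jump of size $N^{-1/4}$ is absorbed before it is seen. The budget allows $V/\Delta$ such jumps, each costing $N\Delta^2$. The risk is about
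$$
1/N+vN^{3/4},
$$
and its minimum is of order $v^{4/7}$.

The difficulty in the lower bound is that the weights depend on the noise that they average, so a bias–variance decomposition is not available. We construct a nearby law under which the scores evolve independently of the signal, and recover the decomposition conditionally on the whole score path. The proof is in Appendix B.

**Corollary 1 (When restarts help).** Let $\Lambda$ be polylogarithmic in $n$ and let $K\ge L^{C_0}$. Consider two cases.

- *Smooth:* $B_k\le C\exp(-ck^a)$ for fixed $a,c,C>0$, and $K\le v^{-1/3}$.
- *Sobolev:* $B_k\asymp k^{-s/d}$ and $v^{-d/(3s+d)}\le K\le v^{-(s+d)/(3s+d)}$.

Up to logarithmic factors, the minimax risks are as follows.

| Forecasters | Smooth | Sobolev, $s>d$ | Sobolev, $s\le d$ |
|---|---|---|---|
| Linear | $v^{1/2}$ | $v^{1/2}$ | $v^{2s/(3s+d)}$ |
| Loss-driven | $v^{4/7}$ | $v^{(4s-d)/(7s-d)}$ | $v^{2s/(3s+d)}$ |
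| Unrestricted | $v^{2/3}$ | $v^{2s/(3s+d)}$ | $v^{2s/(3s+d)}$ |

For $s>d$ the three exponents are distinct. The conditions on $K$ say that neither the resolution of the design nor the delay between batches limits the optimal rate.

### 4.3 Fixed batch sizes

For the two most common kinds of control, no lower bound on $K$ is needed. The controller may even see each residual vector up to its sign.

**Theorem 2 (Control without signs).** Let every decision made after batch $t$ be an arbitrary function of the seed and $e_1e_1^\top,\dots,e_te_t^\top$. Consider either of the following classes.

- (a) *Gain control.* The update is $\hat\zeta_{t+1}=\hat\zeta_t+G_te_t$, and the controller chooses the matrix $G_t$ without restriction.
- (b) *Restart control.* The forecast has the form (2), satisfies (A1), and its coefficients depend on the data only through the restart times. The first two forecasts after a restart have $\|W_{t,t-1}\|_{\rm op}\ge1/\Lambda$.

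For every $K\ge1$, the minimax risk $\mathcal R$ of either class satisfies
$$
K^{-1}(V/T)^{4/7}\lesssim\mathcal R\lesssim(V/T)^{4/7}.
$$

For scalar data, the optimal cumulative error is thus $T^{3/7}V^{4/7}$ up to logarithms, compared with $T^{1/3}V^{2/3}$ when signs may be used. At any fixed batch size, class (b) contains the version of C-BRPC in Proposition 1. The proof is in Appendix C.

## 5 Restart Mechanisms That Attain the Rates

### 5.1 A common filter

Choose a target risk $R$, put $r=R/v\ge K$, and choose a resolution $\Delta\in[\sqrt R,1]$ as follows.

| Monitor | $R$ | $\Delta$ |
|---|---|---|
| None | $\Psi_{\rm lin}$ | $1$ |
| Loss | $\Psi_{\rm loss}$ | $r^{-1/3}\vee\sqrt R$ |
| Signed residual | $\Psi_{\rm all}$ | $\sqrt R$ |

Call coordinate $k$ *active* if $k=1$ or $B_k^2>R$. The other coordinates are forecast by zero. For active $k$, let $m_k$ be the power of two satisfying
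$$
2\le \frac{Km_k\min(B_k,\Delta)}{r}<4 .
$$
Start from $\hat\zeta_1=0$. If $Y_t$ is the $i$th batch of the current run, update
$$
\hat\zeta_{t+1,k}=\hat\zeta_{t,k}+g_{k,i}e_{t,k},\qquad g_{k,1}=1,\qquad g_{k,i+1}=\frac{g_{k,i}+q_k}{1+g_{k,i}+q_k},
$$
where $q_k=1/\{m_k(m_k-1)\}$. This is the Kalman filter for a Gaussian-process random walk with a flat restart prior. Up to scaling and rounding, its innovation spectrum on the active coordinates is the kernel spectrum capped at $\Delta^2$.

An alarm at time $t$ resets the monitor to zero and makes $Y_t$ the first batch of a new run. Monitoring begins with the second batch of each run. Put $h=r\Delta/K$ and $c_n=C\log^C(en)$ for a sufficiently large absolute constant $C$.

### 5.2 Loss-based restart

The loss monitor is Page's CUSUM [18]:
$$
F_t=\big(F_{t-1}+\|e_t\|^2-1-c_n\Delta^2\big)_+,\qquad\text{alarm if }F_t>c_nh. \tag{3}
$$

### 5.3 Signed-residual restart

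Let $P$ be the projection onto the active coordinates. The signed monitor is a multivariate exponentially weighted moving average [19, 14]:
$$
Z_t=(1-1/m_1)Z_{t-1}+Pe_t,\qquad\text{alarm if }\|Z_t\|>c_nm_1\Delta. \tag{4}
$$

**Proposition 2 (End-to-end guarantees).** Each of the three procedures has risk at most $CR\log^C(en)$. For either monitor, with probability at least $1-n^{-4}$, every alarm ends a run over which the response has varied by more than $\Delta$. The procedure with monitor (3) satisfies Assumption 1 and belongs to both classes in Theorem 2.

In the basis $(\phi_k)$, each procedure uses $O(K)$ memory and $O(K)$ operations per batch. The proof is in Appendix D.

## 6 Conclusion

The conflict between adapting to drift and detecting changes from the loss has a polynomial price in the worst case, and no choice of stable filter or loss-based controller removes it. A Kalman filter with a CUSUM of its loss, the architecture of C-BRPC, is optimal within that class when tuned as in Section 5. Keeping the sign of the residuals removes the price at the same computational cost. For Sobolev classes with $s\le d$, the filter is already optimal without restarts.

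# Appendix

**Appendix organization.** Appendix A treats C-BRPC. Appendices B and C prove the lower bounds, and Appendix D proves the upper bounds. Appendix E states the limitations.

**Appendix notation conventions.** The letters $c$ and $C$ denote positive absolute constants. The Frobenius norm is $\|\cdot\|_F$. For a random vector, $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$. We use a small parameter $\gamma=L^{-C_0}$. In the estimates that determine how small it must be, the exponents hidden by $\lesssim$ do not depend on $C_0$, which is chosen last.

## A Proof of Proposition 1

Write the simulator as $\Phi\theta$ and index batches from the last restart. The parameter filter, acting on $\Phi\theta$, is diagonal in an eigenbasis of $\Phi\Phi^\top$. The discrepancy filter is diagonal in an eigenbasis of the kernel matrix. Each scalar component has weights
$$
w_{t,j}=g_j\prod_{i=j+1}^t\rho(1-g_i),\qquad \frac{g_{j+1}}{1-g_{j+1}}=\rho^2g_j+q,
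$$
for some $\rho\in(0,1]$ and $q\ge0$. Tempering only rescales the noise variance. The weights are nonnegative and sum to at most one.

The gain recursion is an increasing map, so $(g_j)$ is monotone. If it increases, then $w_{t,j}\le w_{t,j+1}$ for all $j$. In general, this inequality is equivalent to $q\ge\rho(1-\rho)g_j$. So if $(g_j)$ decreases, the inequality continues to hold once it holds. In both cases the weights first decrease and then increase in $j$, where either phase may be empty. Hence
$$
w_{t,j}\le \frac1j+\frac1{t-j+1}.
$$
The operator norms of each filter's weights therefore sum to at most $\ell=2\log(eT)$.

The discrepancy filter receives $Y_j-\Phi\hat\theta_j$. Composing the two filters gives (A1) with the bound $\ell+\ell(1+\ell)$.

The predictive law is $\mathcal N(\hat\zeta_t,\Sigma_t)$, where $\Sigma_t$ depends only on the restart times. If $\sigma_0^2$ is the modeled noise variance, then $\Sigma_t\succeq\sigma_0^2I$. Posterior covariances are bounded by the tempered noise covariance, and the prior and innovation covariances have trace $O(K)$. Thus $\operatorname{tr}\Sigma_t=O(K)$. Since $\operatorname{tr}\Sigma_t^{-1}\ge K^2/\operatorname{tr}\Sigma_t$, the matrix $H_t=\sigma_0^2\Sigma_t^{-1}$ satisfies (A2). Given the earlier scores, the log loss is a known increasing affine function of $S_t$. ∎

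For class (b) of Theorem 2, note that the weight $W$ on the newest batch satisfies $I-W=(I-\rho G^\delta)(I-G^\theta)$, where $G^\delta$ and $G^\theta$ are the two gain matrices. The determinant of this product is less than one. For fixed $K$, the first two such weights after a restart are therefore fixed nonzero matrices.

## B Proof of Theorem 1

The upper bounds follow from Proposition 2. For the lower bounds, we study one score, then one time window, and then the whole path.

### B.1 What one score reveals

Let $H$ satisfy (A2) and put $\sigma^2=\operatorname{tr}H^2\in[K/\Lambda^2,K]$. For $\epsilon\sim\mathcal N(0,I)$, let $f_b$ be the density of $S=(b+\epsilon)^\top H(b+\epsilon)$. Given $\mu\in\mathbb R$, define
$$
J=\{x:|x-\operatorname{tr}H-\mu|\le(2\log n+22)\sigma\}.
$$
Let $\nu_{H,\mu}$ be the law of $\mu+\epsilon^\top H\epsilon$ conditioned to lie in $J$. Conditional laws given $S=x$ are the continuous versions supplied by the co-area formula.

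**Lemma 1 (One score).** Suppose $K\ge L^C$ for a sufficiently large $C$, and that $|b|\le\sigma$ and $|b^\top Hb-\mu|\le\sigma$. For every $x\in J$, conditionally on $S=x$:

- (a) $|\mathbb E\epsilon|\lesssim|b|/\sqrt K$;
- (b) $\|\mathbb E\epsilon\epsilon^\top-I\|_{\rm op}\lesssim K^{-1/2}+|b|^2/K$;
- (c) $\|\epsilon^\top A\epsilon-\operatorname{tr}A\|_2\lesssim\|A\|_F$ for every symmetric $A$.

Furthermore,
$$
\mathrm{KL}(\nu_{H,\mu}\,\|\,f_b)\lesssim\frac{(b^\top Hb-\mu)^2}{K}+\frac{|b|^4}{K^2}+n^{-2}. \tag{5}
$$

*Proof.* We use the saddlepoint method [20]. In an eigenbasis of $H$, with eigenvalues $h_k$, the cumulant generating function of $S$ is
$$
\varphi(z)=\sum_k\Big\{-\tfrac12\log(1-2zh_k)+\frac{zh_kb_k^2}{1-2zh_k}\Big\}.
$$
Direct differentiation gives $\frac89\sigma^2\le\varphi''\le40\sigma^2$ on $[-\frac14,\frac14]$, and $|\varphi'''|\le C\sigma^2$ on the strip $|\Re z|\le\frac14$.

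Take any $x$ within $(2\log n+23)\sigma$ of the mean $\varphi'(0)$. This range contains $J$. There is a real $\lambda$ with $\varphi'(\lambda)=x$ and $|\lambda|\le C\log n/\sigma\le\frac14$. Put $z=\lambda+iy$ and $\psi(y)=\exp\{\varphi(z)-\varphi(\lambda)-iyx\}$. Fourier inversion gives
$$
f_b(x)=\frac1{2\pi}\int e^{\varphi(z)-zx}\,dy=\frac{e^{\varphi(\lambda)-\lambda x}}{2\pi}\int\psi(y)\,dy. \tag{6}
$$
The factors of $\psi$ that involve $b$ have modulus at most one, so
$$
|\psi(y)|\le\prod_k(1+y^2h_k^2)^{-1/4}\le(1+y^2)^{-\sigma^2/4}. \tag{7}
$$
Also $\psi(y/\sigma)=\exp\{-\varphi''(\lambda)y^2/(2\sigma^2)+O(|y|^3/\sigma)\}$. Using this on a fixed large interval and (7) outside it gives $\int\psi\ge c/\sigma$, once $\sigma$ exceeds an absolute constant. Since $\varphi(\lambda)\ge\lambda\varphi'(0)$, we obtain
$$
\log\frac1{f_b(x)}\lesssim1,\qquad \frac{\int|z|^j|\psi|}{\int\psi}\lesssim K^{-j/2}\quad(j=1,2). \tag{8}
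$$

*Parts (a) and (b).* Differentiating the Gaussian density in its mean gives Tweedie's identities
$$
\mathbb E[\epsilon\mid S=x]=\frac{\nabla_bf_b(x)}{f_b(x)},\qquad \mathbb E[\epsilon\epsilon^\top-I\mid S=x]=\frac{\nabla_b^2f_b(x)}{f_b(x)}.
$$
Differentiate (6) with the contour fixed. We have $|\nabla_b\varphi|\le4|z||b|$ and $\|\nabla_b^2\varphi\|_{\rm op}\le4|z|$, so (8) gives both claims.

*Part (c).* Scale to $\|A\|_F=\frac14$ and put $U=\epsilon^\top A\epsilon-\operatorname{tr}A$. Unconditionally, $\mathbb Ee^{\pm U}\le2$. Tilting by $e^{\pm U}$ makes $\epsilon$ Gaussian with covariance at least $\frac23I$. Under the tilted law, the characteristic function of $S$ still obeys the bound in (7), so the density of $S$ is at most one. Bayes' formula gives $\mathbb E[e^{|U|}\mid S=x]\le4/f_b(x)$. Now apply Jensen's inequality and (8).

*Bound (5).* For $\vartheta\in[0,1]$, consider the density $x\mapsto f_{\sqrt\vartheta\,b}(x-(1-\vartheta)\mu)$. Its mean is within $\sigma$ of the center of $J$, so (6)–(8) apply to it on $J$. The derivative in $\vartheta$ of its cumulant generating function is
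$$
z(b^\top Hb-\mu)+2z^2b^\top H^2(I-2zH)^{-1}b .
$$
Integrating over $\vartheta$ gives
$$
\kappa:=\sup_{x\in J}\Big|\log\frac{f_b(x)}{f_0(x-\mu)}\Big|\lesssim\frac{|b^\top Hb-\mu|}{\sqrt K}+\frac{|b|^2}{K}.
$$
By Hoeffding's lemma, the divergence between the two laws conditioned on $J$ is at most $\kappa^2/2$. Chernoff's bound at $z=\pm1/\sigma$ shows that $f_b$ gives $J$ mass at least $1-n^{-2}$. Removing the conditioning from $f_b$ therefore adds at most $2n^{-2}$. ∎

### B.2 One window

Fix a window of $m\le T$ batches, relabel them $1,\dots,m$, and condition on the seed and all earlier data. Let $\mathbb P_u$ be the law when $\zeta_t=u$ throughout the window. Put $\mathcal L=\sum_{t\le m}|b_t|^2$.

**Lemma 2 (Noise or lag).** Let $u_1,\dots,u_D$ be orthogonal vectors of common length $|u|$, and let $0<\Gamma\le\min(D,m|u|^2)$. Suppose that the filter is linear, or that it is loss-driven and
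$$
K\ge1/\gamma,\qquad \Gamma(1+|u|^2)+m|u|^4\le\gamma K. \tag{9}
$$
Then, for every past,
$$
\mathbb E_0\mathcal L\gtrsim\Gamma\qquad\text{or}\qquad\frac1D\sum_{k=1}^D\mathbb E_{u_k}\mathcal L\ge\frac{m|u|^2}{32}.
$$

*Proof.* We first treat loss-driven filters. Absorb the earlier data into $a_t$. Sums over $j$ now run over $1\le j<t$. With $M_t=\sum_jW_{t,j}$,
$$
b_t=(I-M_t)u-a_t-\sum_jW_{t,j}\epsilon_j. \tag{10}
$$
Define the following functions of $S_1,\dots,S_{t-1}$:
$$
\rho_t^2=|a_t|^2+\sum_j\|W_{t,j}\|_F^2,\qquad \mu_t=a_t^\top H_ta_t+\sum_j\operatorname{tr}(W_{t,j}^\top H_tW_{t,j}).
$$
Let $\tau$ be the first $t\le m$ with $\sum_{i\le t}\rho_i^2>\Gamma/80$, and put $\tau=m+1$ if there is none. Steps 1–4 apply to each $u\in\{0,u_1,\dots,u_D\}$.

**Step 1: an auxiliary law.** Set
$$
\chi_t=\frac{(b_t^\top H_tb_t-\mu_t)^2}{K}+\frac{|b_t|^4}{K^2},
$$
and call step $t$ *regular* if $\chi_t\le\sqrt\gamma$. This is decided before batch $t$. For large $C_0$, a regular step satisfies the hypotheses of Lemma 1.

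Define $\mathbb Q_u$ by generating each step $t<\tau$ as follows.

1. Draw $S_t$ from $\nu_{H_t,\mu_t}$.
2. If the step is regular, draw $\epsilon_t$ from $\mathcal N(0,I)$ conditioned on $(b_t+\epsilon_t)^\top H_t(b_t+\epsilon_t)=S_t$. Otherwise draw it independently from $\mathcal N(0,I)$.

The coefficients are computed from the drawn scores, and $b_t$ is computed from (10).

The law used in item 1 depends only on earlier scores. Hence the score path has a law $\nu$ that does not depend on $u$. Conditionally on the whole score path, $\tau$ and all coefficients are deterministic, and the noises are still generated by item 2. Moments in Steps 2 and 3 are taken under $\mathbb Q_u$ with this conditioning.

**Step 2: a bias–variance decomposition.** Let $\eta_t$ be the mean of $\epsilon_t$ given the earlier noises, and put $\tilde\epsilon_t=\epsilon_t-\eta_t$. Given the earlier noises,
$$
|\eta_t|\lesssim\frac{|b_t|}{\sqrt K},\qquad |\eta_t|\le1,\qquad \tfrac12I\preceq\operatorname{Cov}\tilde\epsilon_t\preceq2I,\qquad \|\tilde\epsilon_t^\top A\tilde\epsilon_t-\operatorname{tr}A\|_2\lesssim\|A\|_F. \tag{11}
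$$
On regular steps this follows from Lemma 1, because $|b_t|^2/K\le\gamma^{1/4}$. Centering changes the quadratic form by at most $4\|A\|_{\rm op}$ in $L^2$. On irregular steps, (11) is immediate.

Write
$$
b_t=(I-M_t)u-\xi_t-p_t,\qquad \xi_t=a_t+\sum_jW_{t,j}\tilde\epsilon_j,\qquad p_t=\sum_jW_{t,j}\eta_j .
$$
Taking $A=W^\top W$ in (11) gives $\|W\tilde\epsilon_j\|_4\lesssim\|W\|_F$. Orthogonality of martingale differences and Burkholder's inequality then give
$$
\tfrac12\rho_t^2\le\|\xi_t\|_2^2\le2\rho_t^2,\qquad\|\xi_t\|_4\lesssim\rho_t. \tag{12}
$$

We claim that $\|p_t\|_4\le\rho_t+|u|$ for $t\le\tau\wedge m$. This holds at $t=1$. If it holds before $t$, then $\|b_j\|_4\lesssim\rho_j+|u|$ for $j<t$, with a constant independent of $j$. Since $\sum_{j<t}\rho_j^2\le\Gamma$, the Cauchy–Schwarz inequality, (A1) and (9) give
$$
\begin{aligned}
\|p_t\|_4&\lesssim K^{-1/2}\sum_j\|W_{t,j}\|_{\rm op}(\rho_j+|u|)\\
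&\le K^{-1/2}\big\{(\rho_t\wedge\Lambda)\sqrt\Gamma+\Lambda|u|\big\}
\lesssim\sqrt\gamma\,\big\{(\rho_t\wedge1)+|u|\big\}.
\end{aligned} \tag{13}
$$
For large $C_0$ this closes the induction. Thus (13) holds for all $t\le\tau\wedge m$.

**Step 3: the excess score is close to $\mu_t$.** Fix $t<\tau$. Put $A_j=W_{t,j}^\top H_tW_{t,j}$ and $\xi_{t,j}=a_t+\sum_{i<j}W_{t,i}\tilde\epsilon_i$. Then
$$
\xi_t^\top H_t\xi_t-\mu_t=2\sum_j\xi_{t,j}^\top H_tW_{t,j}\tilde\epsilon_j+\sum_j\big(\tilde\epsilon_j^\top A_j\tilde\epsilon_j-\operatorname{tr}A_j\big).
$$
The first term is a sum of martingale differences and has $L^2$ norm at most $4\Lambda\rho_t$. By (11), the second has $L^2$ norm $\lesssim\sum_j\|W_{t,j}\|_{\rm op}\|W_{t,j}\|_F\le\Lambda\rho_t$.

Next, (13) gives $\|b_t+\xi_t\|_4\lesssim(\rho_t\wedge1)+|u|$, and
$$
|b_t^\top H_tb_t-\xi_t^\top H_t\xi_t|\le|b_t+\xi_t|\,\big(|b_t+\xi_t|+2|\xi_t|\big).
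$$
Therefore $\|b_t^\top H_tb_t-\mu_t\|_2\lesssim\rho_t+\rho_t|u|+|u|^2$. Summing and using (9),
$$
\mathbb E\sum_{t<\tau}\chi_t\lesssim\frac{\Gamma(1+|u|^2)+m|u|^4}{K}+\frac{\Gamma^2}{K^2}\lesssim\gamma. \tag{14}
$$

**Step 4: comparison with the true law.** Let $\mathbb Q'_u$ follow $\mathbb Q_u$ before the first irregular step and follow $\mathbb P_u$ from that step on. By (14) and Markov's inequality, $\mathrm{TV}(\mathbb Q_u,\mathbb Q'_u)\lesssim\sqrt\gamma$.

At a regular step, $\mathbb Q_u$ and $\mathbb P_u$ use the same law for $\epsilon_t$ given $S_t$. They differ only in the law of $S_t$. The chain rule, (5) and (14) give
$$
\mathrm{KL}(\mathbb Q_u'\,\|\,\mathbb P_u)\lesssim\gamma+m/n^2\lesssim\gamma .
$$
By Pinsker's inequality,
$$
\mathrm{TV}(\mathbb Q_u,\mathbb P_u)\lesssim\sqrt\gamma \tag{15}
$$
for the stopped path $(S_t,\epsilon_t)_{t<\tau}$. This path determines $b_t$ for all $t\le\tau\wedge m$.

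**Step 5: the two cases.** Suppose first that $\nu(\tau\le m)\ge\frac12$. Take $u=0$, fix a score path with $\tau\le m$, and put $\mathcal L'=\sum_{t\le\tau}|b_t|^2$. By (12) and (13),
$$
\mathbb E\mathcal L'\ge\tfrac14\sum_{t\le\tau}\rho_t^2\ge\frac{\Gamma}{320},\qquad \|\mathcal L'\|_2\lesssim\sum_{t\le\tau}\rho_t^2 .
$$
The Paley–Zygmund inequality gives $\mathbb Q_0(\tau\le m,\ \mathcal L'\ge\Gamma/640)\ge L^{-C}$, with $C$ independent of $C_0$. For large $C_0$, (15) transfers half of this probability to $\mathbb P_0$. Hence $\mathbb E_0\mathcal L\gtrsim\Gamma$.

Suppose instead that $\nu(\tau>m)>\frac12$. Draw $u$ uniformly from $u_1,\dots,u_D$. Under the auxiliary law, $u$ is independent of the scores. On a score path with $\tau>m$,
$$
\sum_t\frac1D\sum_k|M_tu_k|^2\le\frac{|u|^2}{D}\sum_t\|M_t\|_F^2\le\frac{m|u|^2}{D}\sum_t\rho_t^2\le\frac{m|u|^2}{80}.
$$
Together with (12), (13) and $\Gamma\le m|u|^2$, this yields
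$$
\mathbb E\sum_t|b_t-u|^2\le3\Big(\frac1{80}+\frac2{80}+L^C\gamma\Big)m|u|^2\le\frac{m|u|^2}8 .
$$
By Markov's inequality and the triangle inequality, $\mathcal L\ge m|u|^2/4$ with conditional probability at least $\frac12$. By (15), this event has true probability at least $\frac18$, which proves the second alternative.

For a linear filter, the coefficients are deterministic. Step 5 then applies directly under $\mathbb P_u$, with $p_t=0$. ∎

### B.3 From windows to paths

**Lemma 3 (Sparse jumps).** Let $u_1,\dots,u_D$ lie in the ellipsoid in (1), with $\|u_k\|\le\Delta\le1$. Let $m\le T$. Suppose that, for every window of $m$ batches and every past, either $\mathbb E_0\mathcal L\ge\Gamma_0$ or $D^{-1}\sum_k\mathbb E_{u_k}\mathcal L\ge\Gamma_1$. Then the risk is at least
$$
\frac{c\min(\Gamma_0,\pi\Gamma_1)}{mK},\qquad\text{where }\pi=\min(1,vmK/\Delta).
$$

*Proof.* Form $\lfloor T/m\rfloor$ disjoint windows and select each independently with probability $\pi/8$. On a selected window, let the response be a uniformly chosen $u_k$. Elsewhere let it be zero. Stop selecting after $\lfloor V/(2\Delta)\rfloor\ge V/(4\Delta)$ windows, so that the path is always admissible.

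The expected number of selections is at most $\pi T/(8m)\le V/(8\Delta)$. The cap is therefore reached with probability at most $\frac12$. Until then, the choice for each window is independent of its past. Each window thus has expected loss at least $\min(\Gamma_0,\pi\Gamma_1)/16$. Sum over windows and divide by $n$. ∎

### B.4 Completion of the proof

**Unrestricted forecasters.** Let the first $\lfloor V/2\rfloor+1$ responses be independent uniform choices of $\pm\phi_1$, and keep the response constant afterwards. This gives risk at least $V/(2T)$.

Next fix $D$, and put $\Delta=\frac12\min\{B_D,(Dv)^{1/3}\}$ and $m=\lceil D/(K\Delta^2)\rceil$. Every $m$ batches, redraw the response as $\Delta D^{-1/2}\sum_{k\le D}\pm\phi_k$ with independent uniform signs. The variation is at most $2\Delta T/m\le2n\Delta^3/D\le V$. At any forecast time, each current sign has been observed with squared signal-to-noise ratio at most $(m-1)K\Delta^2/D\le1$. The Bayes risk is therefore at least $c\Delta^2$. Hence $\mathcal R_{\rm all}\ge c\Psi_{\rm all}$.

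**Linear and loss-driven filters.** Fix $D$. Put $\Delta=B_D$ in the linear case and $\Delta=\min\{B_D,(v/D)^{1/7}\}$ in the loss-driven case. It suffices to show that the risk is $\gtrsim\min\{B_D^2,\sqrt{Dv\Delta}\}$. Let $N=\sqrt{D/(v\Delta)}$.

If $\Delta^3\le Dv$, then $\sqrt{Dv\Delta}\le(Dv)^{2/3}$. If $N\le K$, then $\sqrt{Dv\Delta}=vN\Delta\le V/T$. In both cases the unrestricted bound suffices.

Otherwise $D\le N\Delta^2$ and $K<N\le\Delta/v\le n/2$. Choose
$$
m=\lceil N/K\rceil,\qquad u_k=\tfrac12\sqrt\gamma\,\Delta\,\phi_k\quad(k\le D),\qquad\Gamma=\gamma D/4 .
$$
Then $N\le mK\le2N$, $m\le T$ and $\Gamma\le\min(D,m|u|^2)$. In the loss-driven case we also have $D\Delta^2\le N\Delta^4\le1$. Each of $\Gamma$, $\Gamma|u|^2$ and $m|u|^4$ is then at most $\gamma K/4$, so (9) holds.

Lemmas 2 and 3 apply with $\Gamma_0\gtrsim D$, $\Gamma_1\gtrsim N\Delta^2$ and $\pi\ge vN/\Delta$. Since $\pi\Gamma_1\gtrsim vN^2\Delta=D$, the risk is $\gtrsim D/N=\sqrt{Dv\Delta}$. ∎

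### B.5 Proof of Corollary 1

In the smooth case, $B_D^2\le v$ beyond a polylogarithmic value of $D$. Each maximum is therefore within a logarithmic factor of its value at $D=1$. Also $V/T=vK\le v^{2/3}$.

In the Sobolev case, put $\alpha=s/d$. The two terms in $\Psi_{\rm all}$ cross at $D\asymp v^{-1/(3\alpha+1)}\le K$, with value $v^{2\alpha/(3\alpha+1)}\ge vK$. Moreover, $(DvB_D)^{1/2}\asymp(vD^{1-\alpha})^{1/2}$.

If $\alpha\le1$, this last expression is nondecreasing and meets $B_D^2$ at the same point, so all three rates agree. If $\alpha>1$, it is largest at $D=1$, which gives the linear rate. It meets $D^{3/7}v^{4/7}$ at $D\asymp v^{-1/(7\alpha-1)}\le K$, with value $v^{(4\alpha-1)/(7\alpha-1)}\le CB_D^2$. Finally, for $\alpha>1$,
$$
\frac12<\frac{4\alpha-1}{7\alpha-1}<\frac{2\alpha}{3\alpha+1}.\qquad\blacksquare
$$

## C Proof of Theorem 2

Since $D\le K$, we have $\Psi_{\rm loss}\le(V/T)^{4/7}$. Proposition 2 therefore gives the upper bound.

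For the lower bound, put $m=\lfloor(T/V)^{4/7}\rfloor$. If $3m>T$, then $T$ is bounded and the lower bound $V/(2T)$ suffices. Otherwise use windows of $3m$ batches, and let $u$ be the multiple of $\phi_1$ with $|u|^4=\gamma/m$. We show that, for every past,
$$
\mathbb E_0\mathcal L\gtrsim1\qquad\text{or}\qquad\mathbb E_u\mathcal L\gtrsim\sqrt m. \tag{16}
$$
Lemma 3 with $\Delta=m^{-1/4}$ then has $\pi\ge cm^{-1/2}$ and gives risk $\gtrsim1/(mK)$, as required.

Write $e_t=\omega_t\bar e_t$, where $\omega_t=\pm1$ and $\bar e_t$ has a positive first coordinate. Let $\mathbb Q$ be the law under which the residuals are independent $\mathcal N(0,I)$.

If $e\sim\mathcal N(b,I)$, the likelihood ratio of $\bar e$ against $b=0$ is $\exp(-|b|^2/2)\cosh(b^\top\bar e)$. Its second moment under $b=0$ is $\cosh(|b|^2)$, so the divergence is at most $\log\cosh(|b|^2)\le|b|^4/2$. By the chain rule and convexity, residuals with predictable means $b_t$ satisfy
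$$
\mathrm{KL}\big(\text{law of }\bar e_{1:i}\ \big\|\ \text{its law under }\mathbb Q\big)\le\tfrac12\sum_{t\le i}\mathbb E|b_t|^4. \tag{17}
$$

**Gain control.** Put $w_t=G_t\bar e_t$, so that $\hat\zeta_t=\hat\zeta_1+\sum_{j<t}\omega_jw_j$. The event
$$
E=\Big\{|\hat\zeta_1|^2+\sum_{t\le m}|w_t|^2\le\gamma/m\Big\}
$$
depends only on $\bar e_{1:m}$.

Suppose $\mathbb Q(E)\le\frac12$, and take the signal to be zero. Under $\mathbb Q$, given all the $\bar e_t$, the signs are independent and uniform. On $E^c$, the loss $\mathcal L=\sum_t|\hat\zeta_t|^2$ has conditional mean at least $\gamma$. By Khintchine's inequality, its conditional second moment is at most three times its squared mean. Paley–Zygmund gives $\mathbb Q(\mathcal L\ge\gamma/2)\ge1/24$. Now $\mathrm{KL}(\mathbb P_0\|\mathbb Q)=\frac12\mathbb E_0\mathcal L$. By Pinsker's inequality, either $\mathbb E_0\mathcal L\ge c$ or $\mathbb P_0(\mathcal L\ge\gamma/2)\ge1/48$. Both give (16).

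Suppose $\mathbb Q(E)>\frac12$. Let $\tau$ be the first time at which $|\hat\zeta_t|>|u|/2$. Define $\mathbb P'$ by giving $e_t$ the conditional mean $b_t'=(u-\hat\zeta_t)\mathbf 1\{t<\tau\}$. It agrees with $\mathbb P_u$ before $\tau$, and $|b'_t|\le\frac32|u|$. By (17) and Pinsker's inequality, $\mathbb P'(E)\ge0.4$.

Replace $w_j$ by zero from the first time that $\sum_{i\le j}|w_i|^2$ exceeds $\gamma/m$. This changes nothing on $E$. Given the past and $\bar e_j$, the sign $\omega_j$ has mean $\bar\omega_j=\tanh(b_j'^\top\bar e_j)$, and
$$
\mathbb E'\bar\omega_j^2\le\mathbb E'(b_j'^\top e_j)^2\le3|u|^2 .
$$
Apply Doob's inequality to $\sum_jw_j(\omega_j-\bar\omega_j)$ and Cauchy–Schwarz to $\sum_jw_j\bar\omega_j$. This gives
$$
\mathbb E'\Big[\mathbf 1_E\max_{t\le m}|\hat\zeta_t|^2\Big]\le3\Big(\frac\gamma m+\frac{4\gamma}m+3\gamma|u|^2\Big)\le24\sqrt\gamma\,|u|^2 .
$$
Hence $\mathbb P_u(\tau>m)=\mathbb P'(\tau>m)\ge0.4-96\sqrt\gamma\ge0.3$. On this event $\mathcal L\ge m|u|^2/4$, which gives (16).

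**Restart control.** Compare the filter with a copy whose restarts are suppressed during the window. Their errors agree through the first alarm. The copy is linear, so its errors are Gaussian. Define $\rho_t$ and $\tau\le m+1$ for the copy as in Lemma 2, with $D=1$ and $\Gamma=\gamma$. These quantities are deterministic.

By (10) and (A1), the copy has $\sum_{t<\tau}\mathbb E|b_t|^4\lesssim\gamma$ under both signals. By (17), the probabilities of an alarm before $\tau$ under $\mathbb P_0$ and $\mathbb P_u$ differ by at most $1/50$.

Suppose this probability is at least $1/50$ under $\mathbb P_0$. After an alarm at time $t$, the forecast $\hat\zeta_{t+2}$ is one of two affine functions of the fresh batch $Y_{t+1}$, according to whether another alarm occurs. Both have a linear part of norm at least $1/\Lambda$. Each lies within $1/(4\Lambda)$ of zero with probability at most $1/5$. Since $t+2\le3m$, we get $\mathbb E_0\mathcal L\ge c/\Lambda^2$.

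Otherwise, the errors of the filter and the copy agree through time $\tau$ with probability at least $24/25$ under both signals. If $\tau\le m$, Paley–Zygmund shows that the copy has $\sum_{t\le\tau}|b_t|^2\ge\gamma/160$ with $\mathbb P_0$-probability at least $1/12$. If $\tau>m$, Step 5 of Lemma 2 shows that it has $\sum_{t\le m}|b_t|^2\ge m|u|^2/4$ with $\mathbb P_u$-probability at least $\frac12$. Subtracting $1/25$ from either probability gives (16). ∎

## D Proof of Proposition 2

In this appendix, $\lesssim$ hides only constants and powers of $\log(en)$, and $\langle\cdot,\cdot\rangle$ is the inner product of $\|\cdot\|$.

### D.1 The filter

**Tuning.** Every active $k$ satisfies
$$
kv\min(B_k,\Delta)\le R^2. \tag{18}
$$
This is immediate if $R=1$. Otherwise $B_k^2>R$, and we use the definition of $R$.

- With no monitor, $kvB_k\le R^2$.
- With either monitor, $(kv)^{2/3}\le R$, that is, $kv\sqrt R\le R^2$.
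- With the loss monitor, in addition, either $kvB_k\le R^2$ or $k^{3/7}v^{4/7}\le R$. The latter is equivalent to $kvr^{-1/3}\le R^2$.

Let $D_*$ be the number of active coordinates. Since $\min(B_k,\Delta)\ge\sqrt R$ for active $k$, (18) and the definitions give
$$
\frac1{Km_k}\le\frac Rk,\qquad \frac{D_*}K\le h,\qquad 2h\le m_1\Delta^2<4h,\qquad \frac{hV}\Delta=RT,\qquad 2\le m_k\le2T. \tag{19}
$$

The fixed point of the gain recursion is $1/m_k$. The difference $x_i=g_{k,i}-1/m_k$ satisfies $0\le x_{i+1}\le x_i/(1+x_i)$. Hence
$$
1/m_k\le g_{k,i}\le1/m_k+1/i .
$$

Group the coordinates by the value of $m_k$. There are at most $\log_2(2T)$ groups, and on each the forecast is a convex combination of past batches. This proves (A1). Monitor (3) uses $H_t=I$, so (A2) holds. A restart is an update with gain one on the active coordinates, and $g_{k,2}\ge\frac12$. The procedure therefore lies in both classes of Theorem 2.

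**Noise.** A run started at $t_0$ supplies the forecasts on a segment $I=(t_0,t_1]$, where $t_1$ is the next alarm time or $T$. Put $V_I=\sum_{t\in I}\|\zeta_t-\zeta_{t-1}\|$, so that $\sum_IV_I\le V$. On $I$, write
$$
b_t=\beta_t-z_t+(\zeta_t-P\zeta_t),
$$
where $\beta_t$ is the error on the active coordinates without noise and $z_t$ is the filtered noise. The last term has squared norm at most $R$. The first forecast, at $t=1$, costs at most $1\le RT$.

For fixed $t_0$, the variable $z_{t,k}$ is centered Gaussian. Its variance is at most the Kalman posterior variance $g_{k,t-t_0}/K$. A union bound over $(t_0,t,k)$ and (19) give
$$
\|z_t\|^2\lesssim R+\frac h{t-t_0} \tag{20}
$$
simultaneously for all possible starting times.

We work on an event of probability at least $1-n^{-4}$ on which (20) and the concentration bounds below hold. Since $\|\hat\zeta_t\|\le\log_2(2T)\max_j\|Y_j\|$, Cauchy–Schwarz shows that the complement contributes $\lesssim n^{-2}\le R$ to the risk.

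We show below that an alarm requires $V_I>\Delta$, so there are at most $V/\Delta$ alarms. By (19) and (20), the total noise cost is then $\lesssim RT+h(1+V/\Delta)\lesssim RT$.

**Bias.** Consider the group with memory $m$, and let $\bar B$ be its largest $B_k$. Its bias starts each segment at the projected increment of $\zeta$ and obeys
$$
\beta^{(m)}_{t+1}=(1-g_t)\beta^{(m)}_t+(\zeta_{t+1}-\zeta_t)^{(m)},\qquad g_t\in[1/m,1]. \tag{21}
$$
Together with the convex-combination property, this gives
$$
\|\beta_t^{(m)}\|\le\min\{2\bar B,\ V_I,\ U_t^{(m)}\},\qquad U_t^{(m)}=\sum_{2\le j\le t}(1-1/m)^{t-j}\|\zeta_j-\zeta_{j-1}\|. \tag{22}
$$
Since $\sum_tU_t^{(m)}\le mV$, the total squared bias of the group is at most $2\bar BmV$.

If $\bar B\le\Delta$, then $\bar Bm<4r/K$ and this total is at most $8RT$. That covers every group when there is no monitor, and every group with $m\ne m_1$ otherwise. For the remaining group, (22) shows that the alarm times contribute at most $2\sum_IV_I\le2RT$.

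It remains to show that alarms require $V_I>\Delta$, and to bound the bias of the group $m_1$ at the other times.

### D.2 The loss monitor

We have $\|e_t\|^2-1=\|b_t\|^2+2\langle b_t,\epsilon_t\rangle+(\|\epsilon_t\|^2-1)$. Apply the Gaussian exponential martingale bound to the cross term and the chi-square tail bound to the last term. Simultaneously for all time intervals $I'$,
$$
\Big|\sum_{t\in I'}\big(\|e_t\|^2-1-\|b_t\|^2\big)\Big|\le\frac12\sum_{t\in I'}\|b_t\|^2+|I'|\Delta^2+\frac{C\log(en)}{K\Delta^2}. \tag{23}
$$
Here $1/(K\Delta^2)\le h$, because $r\Delta^3\ge1$.

If $V_I\le\Delta$, then (20) and (22) give $\sum_{I'}\|b_t\|^2\lesssim|I'|\Delta^2+h$ for every $I'\subset I$. The hidden factor does not involve $c_n$. By (23) and the choice of $c_n$, no alarm occurs in $I$.

Conversely, let $I'\subset I$ contain no alarm. Then $\sum_{I'}(\|e_t\|^2-1)\le c_n(|I'|\Delta^2+h)$. By (20) and (23),
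$$
\sum_{t\in I'}\|\beta_t\|^2\lesssim|I'|\Delta^2+h. \tag{24}
$$

Divide time into blocks of length $m_1$, and write $U_t=U_t^{(m_1)}$. Blocks on which $U_t\le\Delta$ throughout contribute at most $\Delta\sum_tU_t\le\Delta m_1V\le4RT$.

For the other blocks, geometric decay of the weights gives
$$
\sum_{\text{blocks}}\ \max_{t\in\text{block}}U_t\le\Big(1+\sum_{i\ge0}e^{-i}\Big)V\le3V .
$$
So there are at most $3V/\Delta$ of them. The alarms cut them into at most $4V/\Delta$ intervals without alarms. By (19) and (24), each interval costs $\lesssim h$. Their total cost is $\lesssim hV/\Delta=RT$.

### D.3 The signed monitor

Here all active coordinates have memory $m_1$. Put $g=1/m_1$. On a segment, write $Z_t=\bar Z_t+\tilde Z_t$, where
$$
\bar Z_t=\sum_{t_0<j\le t}(1-g)^{t-j}\beta_j,\qquad \tilde Z_t=\sum_{t_0<j\le t}(1-g)^{t-j}(P\epsilon_j-z_j).
$$
Use a Gaussian union bound for the terms $P\epsilon_j$, and use (20) with Cauchy–Schwarz for the terms $z_j$. By (19),
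$$
\|\tilde Z_t\|\lesssim\sqrt{m_1D_*/K}+m_1\sqrt R+\sqrt{m_1h}\lesssim m_1\Delta .
$$
If $V_I\le\Delta$, then $\|\bar Z_t\|\le m_1\Delta$ by (22), and no alarm occurs. Conversely, $\|\bar Z_t\|\lesssim m_1\Delta$ at every time without an alarm.

Let $t_2$ be the last such time in $I$. Since $\beta_t=\bar Z_t-(1-g)\bar Z_{t-1}$, summation by parts gives
$$
\sum_{t_0<t\le t_2}\|\beta_t\|^2=\langle\bar Z_{t_2},\beta_{t_2}\rangle+\sum_{t_0<t<t_2}\big\langle\bar Z_t,\ \beta_t-(1-g)\beta_{t+1}\big\rangle .
$$
By (21) and $g\le g_t$,
$$
\|\beta_t-(1-g)\beta_{t+1}\|\le2g_t\|\beta_t\|+\|\zeta_{t+1}-\zeta_t\|.
$$
Taking norms in (21) and telescoping gives $\sum_{t_0<t<t_2}g_t\|\beta_t\|\le V_I$. The squared bias on the segment is therefore at most $4V_I\max_{t\le t_2}\|\bar Z_t\|\lesssim m_1\Delta V_I$. Summing over segments gives $\lesssim m_1\Delta V\le4RT$. ∎

## E Limitations and Scope

The model has a fixed design and Gaussian noise of known variance. The procedures are tuned using $T$, $V$ and the spectrum. The lower bounds hold even when these are known, but we do not prove adaptation to unknown values. The logarithmic factors and the constant $C_0$ are not optimized. The results compare worst-case rates and do not rank methods on a particular short stream.

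The loss-driven lower bounds concern forecasts that are affine in the data once the controller's decisions are fixed. They cover C-BRPC with a linear simulator and exact Gaussian filtering. They do not cover its particle implementation with a nonlinear simulator. They bound the joint calibration error, and make no separate claim about the parameter error alone.

For fully general loss-driven control, the proof needs Assumption 1 and $K\ge L^{C_0}$. Stability prevents a filter from amplifying a signed statistic into its own forecast and reading it back from the loss. For smaller batches, we prove the lower bound only for the two classes in Theorem 2.

Bayesian online change-point detection [21], which underlies the B-BRPC variant of [1], compares the losses of several filters. The difference of two squared errors is affine in the observation and so retains sign information. Such methods lie outside the loss-driven class, and we make no claim about their rates.
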